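\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\sat}{\textsf{sat}}
\newcommand{\supp}{\textsf{supp}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{Resilient Estimation Bounds Using a Majority Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
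\maketitle

\begin{abstract}
This paper concerns $\ell_1$ estimation from linear measurements when an adversary controls some channels and the clean measurement lies in a bounded convex prior set. Anubi, Konstantinou and Roberts proved a saturated bound on the reconstruction error for this problem. Their proof, like the standard proofs in compressive sensing, derives a cone inequality and then solves it for the error.

We give a proof that needs neither step. At a minimizer, at least half of the error lies on channels where it is no larger than the attack. The $k$ most heavily attacked channels hold at most a fraction $\gamma/(1+\gamma)$ of the error. Subtracting the two fractions gives the theorem with its sharp constant. The same observation gives a short proof of the companion bound for noisy measurements, whose printed constants we correct. An example with repeated sensors illustrates the results.
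\end{abstract}

\begin{IEEEkeywords}
Resilient estimation, nullspace property, weighted median.
\end{IEEEkeywords}

\section{Notation}
Vectors are real and written in bold, and $\one$ is the all-ones vector. For $\cT\subseteq\{1,\dots,m\}$, the restriction of $\bv\in\mathbb{R}^m$ to $\cT$ is $\bv_\cT$, and the complement of $\cT$ is $\cT^c$. The indices of the nonzero entries of $\bv$ form the set $\supp(\bv)$. A best $k$-term approximation $\be[k]$ keeps $k$ entries of $\be$ of largest magnitude and sets the others to zero. A matrix $H$ has range $\mathcal{R}(H)$ and smallest singular value $\underline{\sigma}_H$. Saturation is applied only to numbers $a\ge0$, for which $\sat_\delta(a)=\min\{a,\delta\}$.

\section{Introduction}
A cyber-physical system is controlled through state estimates computed from remote sensors. An attacker who alters some readings can mislead the estimator, and in a power grid can do so without triggering residual tests \cite{liu}. One defense is to treat the attack as a sparse error and decode by $\ell_1$ minimization \cite{candestao,fawzi}. Anubi, Konstantinou and Roberts \cite{akr} added a prior constraint on the clean measurement. Their main result \cite[Theorem~6]{akr} bounds the reconstruction error by a multiple of the attack's distance from sparsity, saturated at a level set by the prior.

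The unsaturated part of this bound is classical \cite{cdd}; see \cite[Theorem~2]{cmr} for a recent statement. The shortest proofs we know are those of Juditsky and Nemirovski \cite[Proposition~1]{jn}, Dimakis and Vontobel \cite[Theorem~5]{dv}, and Foucart and Rauhut \cite[Section~4.2]{fr}. They apply unchanged in the presence of a prior, so we take them as the standard of comparison. Each compares the cost of the minimizer with the cost of the true attack, and then cancels the large attack entries from that comparison.

In this paper we look only at which coordinates grow in magnitude when the minimizer is moved toward the true attack. They must form a weighted majority. This is the classical optimality condition for a weighted median, familiar from least absolute deviations \cite{bs}. Its closest earlier use that we know is by Kong, Qiao and Sen \cite[Lemma~9]{kqs}, who apply it to sparse corruptions of bounded size to get a necessary condition for a large $\ell_1$ error. Han, Mo and Xie \cite{hmx} use a related balance of derivatives in resilient estimation. Our contribution is to show that this condition gives the full theorem, for attacks that need not be sparse, in one further line. No cited result is used in the proofs.

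Section~\ref{s:background} sets up the problem and recalls the standard argument. Section~\ref{s:main} proves the main theorem and its noisy counterpart. Section~\ref{s:example} works through an example, and Section~\ref{s:conclusion} concludes.

\section{Background}\label{s:background}
In the model $\by=H\bx+\be$, the clean measurement $\by-\be$ lies in the subspace $\mathcal{R}(H)$. Given any linear subspace $\cV\subseteq\mathbb{R}^m$ and a prior set $\cX\subseteq\mathbb{R}^m$, the decoder of \cite{akr} is
\begin{equation}\label{eq:program}
\text{Minimize: }\norm{\be}_1\quad\text{Subject to: }\by-\be\in\cV\cap\cX.
\end{equation}

\subsection{The subspace property}
\begin{definition}
Let $k<m$ and $0<\gamma<1$. A subspace $\cV$ has the \emph{subspace property} with parameters $(k,\gamma)$ if $\norm{\bv_\cT}_1\le\gamma\norm{\bv_{\cT^c}}_1$ whenever $\bv\in\cV$ and $\abs{\cT}\le k$.
\end{definition}
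This is the stable nullspace property (NSP) of a matrix with kernel $\cV$. Adding $\gamma\norm{\bv_\cT}_1$ to both sides gives the equivalent form
\begin{equation}\label{eq:share}
\norm{\bv_\cT}_1\le\frac{\gamma}{1+\gamma}\norm{\bv}_1,
\end{equation}
which is also the form used in \cite{jn}.

\subsection{Cone-based proofs}
We recall the argument of \cite{jn} for comparison only. Let $\hat\be$ be optimal, let $\be$ be feasible, and put $\bh=\be-\hat\be$ and $\cT=\supp(\be[k])$. One splits the cost over $\cT$ and $\cT^c$ and applies the reverse triangle inequality to the two parts in opposite directions:
\[
\norm{\be}_1\ge\norm{\hat\be}_1\ge\norm{\be_\cT}_1-\norm{\bh_\cT}_1+\norm{\bh_{\cT^c}}_1-\norm{\be_{\cT^c}}_1.
\]
Splitting the left side as well and cancelling $\norm{\be_\cT}_1$ gives the cone inequality (see also \cite{crt})
\begin{equation}\label{eq:cone}
\norm{\bh_{\cT^c}}_1\le\norm{\bh_\cT}_1+2\norm{\be_{\cT^c}}_1.
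\end{equation}
One then adds $\norm{\bh_\cT}_1$ to both sides, inserts \eqref{eq:share}, and solves for $\norm{\bh}_1$, which now appears on both sides.

\section{Resilient Estimation with a Convex Prior}\label{s:main}
The main result is the following.

\begin{theorem}[{\cite[Theorem~6]{akr}}]\label{thm:main}
Let $\cV$ have the subspace property with parameters $(k,\gamma)$. Let $\cX$ be convex, with $\norm{\bx}_1\le\delta$ for all $\bx\in\cX$. Then every minimizer $\hat\be$ and every feasible point $\be$ of \eqref{eq:program} satisfy
\begin{equation}\label{eq:main}
\norm{\hat\be-\be}_1\le2\,\sat_\delta\left(\frac{1+\gamma}{1-\gamma}\norm{\be-\be[k]}_1\right).
\end{equation}
\end{theorem}

\begin{remark}
The hypotheses and the constant are those of \cite{akr}, where the range $0<\gamma<1$ is specified within the proof.
\end{remark}

\begin{proof}
The error $\bh=\be-\hat\be$ is a difference of two points of $\cV\cap\cX$, so $\bh\in\cV$ and $\norm{\bh}_1\le2\delta$.

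Move from $\hat\be$ to $\be$ along the feasible segment $\hat\be+t\bh$, $0\le t\le1$. On $\cD=\{i:\hat\be_i\bh_i\ge0\}$, the magnitude of coordinate $i$ grows at rate $\abs{\bh_i}$ all the way to $\abs{\be_i}$. Off $\cD$, it initially shrinks at rate $\abs{\bh_i}$. Since $\hat\be$ is optimal, the total rate of growth is at least the total rate of shrinkage. Thus
\begin{equation}\label{eq:majority}
\abs{\be_i}\ge\abs{\bh_i}\ \text{ on }\cD,\qquad\norm{\bh_\cD}_1\ge\tfrac12\norm{\bh}_1.
\end{equation}
Remove $\cT=\supp(\be[k])$ from $\cD$. By \eqref{eq:majority} and \eqref{eq:share},
\[
\norm{\be-\be[k]}_1\ge\norm{\bh_{\cD\setminus\cT}}_1\ge\Big(\frac12-\frac{\gamma}{1+\gamma}\Big)\norm{\bh}_1.
\]
The bracket equals $\frac{1-\gamma}{2(1+\gamma)}$, which gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The standard proof is already short, so the saving is in steps more than in lines. The two reverse triangle inequalities, the cancellation, the cone inequality and the final rearrangement are all gone. The constant comes from one half minus the share that $k$ channels can hold. Section~\ref{ss:stronger} shows that \eqref{eq:majority} contains information that \eqref{eq:cone} does not.
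\end{remark}

\begin{remark}\label{rem:approx}
The proof uses two hypotheses of the theorem that the standard argument can relax, namely convexity and exact optimality. If $\cX$ is not convex and $\hat\be$ is only a feasible point with $\norm{\hat\be}_1\le\norm{\be}_1+\nu$, one can instead sum the inequality $\abs{\be_i}+\abs{\bh_i}-\abs{\hat\be_i}\le2\min\{\abs{\be_i},\abs{\bh_i}\}$ to get
\[
\frac{\norm{\bh}_1-\nu}{2}\le\sum_i\min\{\abs{\be_i},\abs{\bh_i}\}\le\norm{\bh_\cT}_1+\norm{\be_{\cT^c}}_1.
\]
By \eqref{eq:share}, the bound \eqref{eq:main} then holds with $\nu/2$ added to $\norm{\be-\be[k]}_1$. This variant is a condensed form of the argument in \cite{jn}.
\end{remark}

We turn to the noisy model $\by=H\bx^*+\be^*+\beps^*$, where $H\in\mathbb{R}^{m\times n}$ has full column rank and $\be^*$ has at most $k$ nonzero entries. The prior has mean $\boldsymbol{\mu}$ and covariance $\Sigma=\textsf{diag}(s_1^2,\dots,s_m^2)$. The noise has covariance $\Sigma_\varepsilon=\textsf{diag}(\sigma_1^2,\dots,\sigma_m^2)$. All $s_i$ and $\sigma_i$ are positive. With $\chi>0$ the square root of a chi-squared quantile, the estimator of \cite{akr} is the following program in $(\bx,\beps)$:
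\begin{equation}\label{eq:noisy}
\begin{array}{ll}
\text{Minimize:}&\norm{\by-H\bx-\beps}_1\\[2pt]
\text{Subject to:}&\lVert\Sigma^{-1/2}(H\bx+\beps-\boldsymbol{\mu})\rVert_2\le\chi,\\[2pt]
&\lVert\Sigma_\varepsilon^{-1/2}\beps\rVert_2\le\chi.
\end{array}
\end{equation}
Write $\bar s=\max_i s_i$, $\bar\sigma=\max_i\sigma_i$, $\bsig=(\sigma_1,\dots,\sigma_m)$ and $C=\frac{1+\gamma}{1-\gamma}$. The next result is a corrected form of \cite[Theorem~7]{akr}. Related bounds for $\ell_1$ regression without a prior appear in \cite{fb}.

\begin{theorem}\label{thm:noise}
Let $\mathcal{R}(H)$ have the subspace property with parameters $(k,\gamma)$, and let $(\bx^*,\beps^*)$ be feasible for \eqref{eq:noisy}. Then every minimizer $(\hat\bx,\hat\beps)$ satisfies
\begin{equation}\label{eq:noisebound}
\norm{\hat\bx-\bx^*}_2\le\frac{2\chi}{\underline{\sigma}_H}\,\sat_{\bar s+\bar\sigma}\big(C\norm{\bsig}_2\big).
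\end{equation}
\end{theorem}

\begin{proof}
Put $\hat\be=\by-H\hat\bx-\hat\beps$, $\bv=H(\hat\bx-\bx^*)$ and $\bw=\hat\beps-\beps^*$, so that $\bh=\be^*-\hat\be=\bv+\bw$. The constraints give
\[
\norm{\bh}_2\le2\chi\bar s,\quad\norm{\bw}_2\le2\chi\bar\sigma,\quad\norm{\bw}_1\le2\chi\norm{\bsig}_2,
\]
the last by Cauchy--Schwarz. In particular, $\norm{\bv}_2\le2\chi(\bar s+\bar\sigma)$.

The residuals of feasible pairs form a convex set that contains $\be^*$, and $\hat\be$ minimizes the $1$-norm over it. Nothing else was used to prove \eqref{eq:majority}, so it holds with $\be=\be^*$. For $\cT=\supp(\be^*)$, it shows that $\bh$ vanishes on $\cD\setminus\cT$, and hence that $\norm{\bh_\cT}_1\ge\frac12\norm{\bh}_1$. Applying \eqref{eq:share} to $\bv$ in the last step below,
\begin{align*}
0\le\norm{\bh_\cT}_1-\norm{\bh_{\cT^c}}_1
&\le\norm{\bv_\cT}_1-\norm{\bv_{\cT^c}}_1+\norm{\bw}_1\\
&\le-\norm{\bv}_1/C+\norm{\bw}_1.
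\end{align*}
So $\norm{\bv}_2\le\norm{\bv}_1\le2\chi C\norm{\bsig}_2$. Since $\underline{\sigma}_H\norm{\hat\bx-\bx^*}_2\le\norm{\bv}_2$, the two bounds on $\norm{\bv}_2$ give \eqref{eq:noisebound}.
\end{proof}

\begin{remark}\label{rem:printed}
The bound stated in \cite[Theorem~7]{akr} is
\begin{equation}\label{eq:printed}
C_1\sat_\delta\big(C\norm{\hat\be-\hat\be[k]}_1+C_3\delta\big)+C_1\sat_\delta(C_3\delta),
\end{equation}
with $C_1=2/\underline{\sigma}_H$. Its derivation uses an auxiliary program, an approximation lemma and two applications of Theorem~\ref{thm:main}. In our notation, the printed constants are $\delta=\bar\sigma^{1/2}\chi$ and $C_3=C\frac{m-k}{\sqrt m}\bar s$. These do not scale correctly under a change of units, and Section~\ref{ss:counter} gives a counterexample. The bound does hold with
\[
\delta=\chi\max\{\bar s,\bar\sigma\},\qquad C_3\delta=C\,\frac{m-k}{\sqrt m}\,\chi\bar\sigma.
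\]
Indeed, \eqref{eq:share} applied to the $k$ largest entries of a nonzero vector in $\mathcal{R}(H)$ gives $k<m/2$. Hence $\norm{\bsig}_2\le\sqrt m\,\bar\sigma\le2\frac{m-k}{\sqrt m}\bar\sigma$. The right side of \eqref{eq:noisebound} is therefore at most $2C_1\sat_\delta(C_3\delta)$, which is at most \eqref{eq:printed}. In particular, the residual term in \eqref{eq:printed} is unnecessary.
\end{remark}

\section{Numerical Example: Repeated measurements of a scalar state}\label{s:example}

\subsection{Setup}
Let $m$ sensors read one scalar, so that $H=\one$ and $\cV=\mathcal{R}(H)$. For $1\le k<m/2$, the subspace property holds with $\gamma=k/(m-k)$, and then $C=m/(m-2k)$. In \eqref{eq:program}, let $\cX$ be the $\ell_1$ ball of radius $\delta$ about the origin.

\subsection{Sharpness}
Let $m$ be even and $a>0$. Let $\by$ have half of its entries equal to $a$ and half equal to $-a$, and put $b=\min\{a,\delta/m\}$. We have $\norm{\by-x\one}_1\ge ma$, with equality for $\abs{x}\le a$. Thus $\hat\be=\by-b\one$ is a minimizer, and $\be=\by+b\one$ is feasible. For this pair,
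\[
\norm{\hat\be-\be}_1=2\min\{ma,\delta\},\quad\norm{\be-\be[k]}_1=ma-k(a+b).
\]
If $ma\le\delta$, then $C\norm{\be-\be[k]}_1=ma$. Otherwise $C\norm{\be-\be[k]}_1\ge ma>\delta$. So \eqref{eq:main} is an equality in both the unsaturated and the saturated regime.

\subsection{Comparison with the cone inequality}\label{ss:stronger}
Let $m=2k+1$ and $\delta=m(m+1)$. Let $\by=\be$ have $k$ entries equal to $m+1$ and $k+1$ entries equal to $1$. The feasible points $\be$ and $\be-(m+1)\one$ both have cost $m(k+1)$. Neither the comparison $\norm{\hat\be}_1\le\norm{\be}_1$ nor its consequence \eqref{eq:cone} can therefore exclude $\bh=(m+1)\one$.

In contrast, if $\bh=c\one\ne0$, then \eqref{eq:majority} forces $\cD$ to contain at least $k+1$ indices. One of them has $\be_i=1$, so $\abs{c}\le1$. This is exact, because the median of $\by$ is $1$.

\subsection{The constants in the noisy bound}\label{ss:counter}
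In \eqref{eq:noisy}, take $m=3$, $k=1$, $\chi=1$, $\boldsymbol{\mu}=0$, all $s_i=\sigma_i=s$, and $\by=(2s,0,0)$. For a feasible pair, $\bu=x\one+\beps$ satisfies $\norm{\bu}_2\le s$. Hence $\norm{\by-\bu}_1\ge2s-\bu_1\ge s$, and the cost equals $s$ only at $\bu=(s,0,0)$. This value of $\bu$ arises from both of the feasible pairs
\[
(x,\beps)=\big(0,(s,0,0)\big),\quad\big(\tfrac{2s}{3},(\tfrac s3,-\tfrac{2s}{3},-\tfrac{2s}{3})\big).
\]
Every minimizer thus has $\hat\be=(s,0,0)=\hat\be[1]$.

Either pair can be the truth, with $\be^*=(s,0,0)$, so any estimate is wrong by at least $s/3$ for one of them. With the printed constants, however, \eqref{eq:printed} is at most $2C_1C_3\delta=8s^{3/2}$, which is less than $s/3$ when $s<1/576$. Reading the quantity under the square root in $\delta$ as a variance gives $8s^2$, which is smaller still. A correction such as the one in Remark~\ref{rem:printed} is therefore necessary. Theorem~\ref{thm:main} is not affected.

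\section{Conclusion and Future Work}\label{s:conclusion}
We proved the saturated error bound of \cite{akr}, with its original hypotheses and sharp constant, by removing $k$ channels from a weighted majority. The same majority gives a direct proof of a corrected bound for the noisy estimator.

The proof uses the coordinatewise comparison in \eqref{eq:majority} only through its sum, and Section~\ref{ss:stronger} shows that summing can lose a factor of order $m$. It would be useful to determine how much of this factor can be recovered for power network measurement matrices with channelwise priors.

\begin{thebibliography}{99}
\bibitem{liu} Y.~Liu, P.~Ning, and M.~K. Reiter, ``False data injection attacks against state estimation in electric power grids,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~1, 2011.
\bibitem{candestao} E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.
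\bibitem{fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~6, 2014.
\bibitem{akr} O.~M. Anubi, C.~Konstantinou, and R.~Roberts, ``Resilient optimal estimation using measurement prior,'' arXiv:1907.13102, 2019.
\bibitem{cdd} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~1, 2009.
\bibitem{cmr} H.-H. Chou, J.~Maly, and H.~Rauhut, ``Compressive sensing -- Introduction and relations to deep learning,'' arXiv:2608.24211, 2026.
\bibitem{jn} A.~Juditsky and A.~Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' \emph{Math. Program.}, vol.~127, 2011. Numbering as in arXiv:0809.2650.
\bibitem{dv} A.~G. Dimakis and P.~O. Vontobel, ``LP decoding meets LP decoding: A connection between channel coding and compressed sensing,'' arXiv:0910.1121, 2009.
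\bibitem{fr} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{bs} P.~Bloomfield and W.~L. Steiger, \emph{Least Absolute Deviations: Theory, Applications, and Algorithms}. Birkh\"auser, 1983.
\bibitem{kqs} W.~Kong, M.~Qiao, and R.~Sen, ``A combinatorial approach to robust PCA,'' arXiv:2311.16416, 2023.
\bibitem{hmx} D.~Han, Y.~Mo, and L.~Xie, ``Robust state estimation against sparse integrity attacks,'' arXiv:1601.04180, 2016.
\bibitem{crt} E.~J. Cand\`es, J.~Romberg, and T.~Tao, ``Stable signal recovery from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~59, no.~8, 2006.
\bibitem{fb} S.~Flores and L.~M. Brice\~no-Arias, ``Regularization of $\ell_1$ minimization for dealing with outliers and noise in statistics and signal recovery,'' arXiv:1310.7637, 2013.
\end{thebibliography}
\end{document}
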